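# Domains of attraction for low temperature scaling in Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pankov proposed a self-similar low temperature solution of the Sherrington-Kirkpatrick (SK) model and expected the method to carry over to other glasses. We determine how far it extends among zero field Ising mixed $p$-spin models with covariance $\xi(q)=\sum a_pq^p$ and $\xi'(1)<\infty$. The Parisi solution has a scaling limit if and only if the distribution of degrees, with weights $a_p/\xi(1)$, lies in the domain of attraction of a stable law of index $\alpha\in(1,2]$. The limit depends on $\alpha$ alone. Pankov's fixed point attracts exactly the Gaussian domain, and his constant $c$ is the smallest that any of these models can have. Up to slowly varying factors, the frozen fields of the Parisi solution then have a pseudogap $|y|^{(3-\alpha)/(\alpha-1)}$, and the entropy is of order $T^{2/(\alpha-1)}$. The proofs use no numerical input.

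---

At low temperature the Parisi solution of the SK model appears to forget both ends of its hierarchy of states. Refining a hypothesis of Parisi and Toulouse [1], Pankov [2] found a fixed point of the replica symmetry breaking (RSB) equations in the range $T\ll x\ll1$. It has a linear pseudogap and a constant $c\approx0.4108$. He checked its local stability and the approach to it by numerical integration. The fixed point has since been used to study fluctuations [3] and metastable states [4]. Müller and Pankov [5] found a second one, with a quadratic pseudogap, in the mean field theory of the Coulomb glass. The scaling equations for a general exponent are written out in Ref. [6].

Rigorous work has concentrated on the support of the Parisi measure. The support is infinite at zero temperature [7]. For the SK model, Lopatto [8,9] showed that it is an interval at positive temperature. Chen [10] obtained full support at $T=0$, together with $T^2<1-q_{EA}<2T^2$ for $T<1$. Zhou [11] treated the Gardner transition of the pure $p$-spin models. These results do not give convergence to a fixed point, and they concern covariances that are smooth at $q=1$.

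Here we ask which models scale and which fixed points they reach. The answer has the form of the central limit theorem. Pankov's solution plays the part of the Gaussian law, at the end of a half-line of fixed points that play the parts of the stable laws. We rescale the Parisi solution, show that its limits have no plateaus, and identify them through a comparison principle that needs no smallness assumption.

***Model.*** Take $N$ Ising spins with a centered Gaussian Hamiltonian of covariance $N\xi(q)$, where $q$ is the overlap and
$$\xi(q)=\sum_{p\ge2}a_pq^p,\qquad a_p\ge0,\qquad 0<D:=\xi'(1)<\infty .$$
We replace $q$ by the time $t=-s$, where $s=\xi'(1)-\xi'(q)$, and write $1-q=\varphi(s)$. The function $\varphi$ is increasing and convex, with $\varphi(0)=0$. In the SK model $\varphi(s)=s$.

The order parameter is the distribution function $x(t)$ of a probability measure $\mu$ on $[-D,0]$. Put $\beta=1/T$ and $\lambda=\beta x$. With dots for $\partial_t$ and primes for $\partial_y$, the RSB equations are
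$$\dot\Phi=-\tfrac12(\Phi''+\lambda m^2),\qquad m=\Phi',\qquad \Phi(0,y)=T\ln2\cosh\beta y,\tag1$$
$$\dot P=\tfrac12P''-\lambda(mP)',\qquad P(-D,y)=\delta(y).\tag2$$
Thus $P$ is the density of a diffusion $Y_t$ with drift $\lambda m$, and $m(t,Y_t)$ is a martingale. Primes on $\xi$ and $\varphi$ refer to their own arguments.

Let $-F(T)$ be the limiting free energy per spin. The Parisi formula [12] states that
$$F(T)=\min_\mu\mathcal P_T(\lambda),\qquad \mathcal P_T(\lambda)=\Phi(-D,0)-\tfrac12\int\lambda q\,dt .$$
It extends from polynomial $\xi$ to our class. Indeed, deleting the degrees above $n$ changes the free energy by at most $(2\ln2\sum_{p>n}a_p)^{1/2}$, and changes $\mathcal P_T$ at fixed $x(q)$ by at most $\beta\sum_{p>n}pa_p$. We fix a minimizer for each $T$. The largest point of its support is $t_{EA}$, with overlap $q_{EA}$. The entropy $S$ is either one-sided derivative of the convex function $F$.

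Set $f(t)=\int P(1-m^2)\,dy$. The first variation with respect to $\lambda$ and the terminal data is
$$\delta\mathcal P=\int P(0,y)\,\delta\Phi(0,y)\,dy+\tfrac12\int\delta\lambda\,(\varphi-f)\,dt.\tag3$$
It gives the usual optimality condition [13]:
$$\operatorname{supp}\mu\subset\operatorname{argmin}\Psi,\qquad \Psi(t)=\int_t^0(\varphi-f).\tag4$$

***Scaling laws.*** The *scaling regime* is the joint limit $s\to0$, $s/T^2\to\infty$. We say that the model *scales with constant* $c\in(0,\infty)$ if $\lambda^2s\to c$ in this regime, which is then Pankov's range $x\to0$, $\beta x\to\infty$. His function $c(x)$ equals $\lambda^3/2\dot\lambda$.

For every $c>0$ we construct below a fixed point
$$\lambda=\sqrt{c/s},\qquad m=\hat m(y/\sqrt s),\qquad P=s^{\theta/2}\hat p(y/\sqrt s),\tag5$$
normalized so that $f=s^\nu$, where $\nu=(\theta+1)/2$. In the variable $z=\lambda y$ its profiles solve
$$c(\tilde m_{zz}+2\tilde m\tilde m_z)+z\tilde m_z=0,\qquad c[\tilde p_{zz}-2(\tilde p\tilde m)_z]-z\tilde p_z+\theta\tilde p=0 .$$
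We show that $\theta(c)$ is an increasing bijection of $(0,\infty)$, and that $\hat p(y)\sim\gamma(c)|y|^\theta$ at infinity with $\gamma(c)>0$. Pankov's equations are the case $\theta=1$, so we define $c_{SK}$ by $\theta(c_{SK})=1$. His numerical values are $c_{SK}\approx0.4108$ and $\gamma(c_{SK})\approx0.301$.

For $1<\alpha\le2$ consider the condition
$$(A_\alpha)\qquad \sum_{p\le n}p^2a_p\ \text{ is regularly varying in $n$ with index }2-\alpha .$$
This is the classical criterion for the law $a_p/\xi(1)$ to be attracted to an $\alpha$-stable law [14]. We count a point mass as belonging to the Gaussian domain, $\alpha=2$.

**Theorem.** *Let the external field be zero and $0<\xi'(1)<\infty$.*

*(a) The model scales if and only if $(A_\alpha)$ holds for some $\alpha\in(1,2]$. Its constant is then determined by*
$$\theta(c)=\frac{3-\alpha}{\alpha-1}.$$
*Hence the constants that occur fill exactly $[c_{SK},\infty)$, and $c=c_{SK}$ exactly when $\alpha=2$.*

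*Under $(A_\alpha)$ the following also hold.*

*(b) Sufficiently far into the scaling regime, $\mu$ has a positive continuous density. In that regime $\lambda^3/2\dot\lambda\to c$ and, locally uniformly in $y$,*
$$m(-s,\sqrt s\,y)\to\hat m(y),\qquad \sqrt s\,P(-s,\sqrt s\,y)/\varphi(s)\to\hat p(y).$$

*(c) As $y\to0$, $\beta|y|\to\infty$ and $t/y^2\to0$,*
$$P(t,y)\sim\gamma(c)\,\varphi(y^2)/|y| .$$
*This includes $t=t_{EA}$ and $t=0$.*

*(d) As $T\to0$, both $1-q_{EA}$ and $S$ lie between two positive multiples of $\varphi(T^2)$.*

For example, $a_p=p^{-1-\alpha}$ with $1<\alpha<2$ gives $\varphi(s)\sim[(\alpha-1)s/\Gamma(2-\alpha)]^{1/(\alpha-1)}$, so every pseudogap exponent above one occurs. The choice $a_p=p^{-8/3}$ has the exponent $\theta=2$ of the Coulomb glass. The choice $a_p=p^{-3}$ reaches Pankov's fixed point although $\xi''(1)=\infty$. If $a_p=p^{-3/2}$ for $p=2,4,8,\dots$ and $a_p=0$ otherwise, the model does not scale at all.

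***Limits of the flow.*** A *flow* is a solution of Eqs. (1,2) with any finite $D,\beta$ and any nondecreasing, right-continuous $\lambda$ with values in $[0,\beta]$. We allow $P$ to be multiplied by a positive constant. Measuring $t$ in units of $\sigma$, $y$ in units of $\sqrt\sigma$, and $\lambda,\beta$ in units of $1/\sqrt\sigma$ turns a flow into a flow. Define
$$\chi=m',\quad M=\lambda m,\quad k=-\chi'/\chi,\quad j=k-2M,\quad \kappa=j',$$
$$v=P'/P,\quad u=M-v,\quad h=k^2-2\lambda\chi,\quad W=2k-v .$$
The functions $M,k,j,v,u,W$ are odd in $y$. Let $\langle\cdot\rangle$ be the normalized average with weight $\omega=P\chi^2$, and let $Z=\int\omega\,dy$. Since $\omega'=-W\omega$,
$$\langle g'-Wg\rangle=0.\tag6$$
Itô's formula gives the standard identities (see Lemma 2.1 of Ref. [9])
$$\dot f=-Z,\qquad \dot Z=\int P(\chi'^2-2\lambda\chi^3)=Z\langle h\rangle,\qquad \ddot Z=J-2\dot\lambda\int P\chi^3,\tag7$$
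where $J=\int P(\chi''^2-12\lambda\chi\chi'^2+6\lambda^2\chi^4)$. The second identity holds almost everywhere. The third holds almost everywhere on intervals where $\lambda$ is Lipschitz.

The weight $\omega$, the use of $m$ as a coordinate, and inequalities of the following kind come from Refs. [8–10]. We include a proof.

**Lemma 1.** *Every flow satisfies, for $y\ge0$,*
$$\kappa\ge0,\qquad \kappa'\le k\kappa/2,\qquad u'\ge0,\qquad u''\le0,\qquad -\frac y{t+D}\le v\le M .$$
*Consequently $k\ge2M$ and $\chi\ge\lambda(1-m^2)$.*

*Proof.* By approximation we may take $\lambda$ to be a step function. The Cole-Hopf formulas then show that $k$ and $u-y/(t+D)$ are bounded with all their $y$-derivatives, so the maximum principle applies to them.

Put $\mathcal D=\partial_t+\frac12\partial_y^2-(k-M)\partial_y$ and $E=k\kappa/2-\kappa'$. On each step,
$$\mathcal Dk=-2\lambda\chi k,\qquad \mathcal D\kappa=(\kappa+\lambda\chi)\kappa,\qquad \mathcal DE=(\tfrac52\kappa+\lambda\chi)E-\tfrac34k\kappa^2.\tag8$$
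At $t=0$, with $\lambda=\beta$, we have $\kappa=0$. Lowering $\lambda$ by $\Delta$ adds $2\Delta\chi$ to $\kappa$ and $3\Delta k\chi$ to $E$. Going backward in time we obtain $\kappa\ge0$, hence $k\ge2M$, and then $E\ge0$. Also $(\chi+\lambda m^2)'=-j\chi\le0$ and $\chi+\lambda m^2\to\lambda$ at infinity, which gives the bound on $\chi$.

On the first step $u=y/(t+D)$. On every step $\dot u=\frac12u''-uu'$, and at a jump $u$ gains $\Delta m$. Both operations preserve $u'\ge0$ and $u''\le0$ on $y\ge0$. In particular $u\ge0$. Finally,
$$\dot v=\tfrac12v''-uv'+\lambda\chi(k-v).\tag9$$
Hence $d=-v-y/(t+D)$ obeys $\dot d\le\frac12d''-ud'-[\lambda\chi+(t+D)^{-1}]d$. On the first step $d=-M\le0$, so $d\le0$ throughout. ∎

Suppose now that $\lambda\le K/\sqrt s$. For $s\le D/2$ and $i\ge1$ we have, with constants depending only on $K$ and $i$,
$$1-m^2+s^{i/2}|\partial_y^im|\le C_i\big(e^{-y^2/Cs}+e^{-\beta|y|/2}\big),\qquad 0\le k'\le C/s,\tag{10}$$
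$$e^{-y^2/D}\le P(t,y)/P(t,0)\le\min\{e^{\lambda|y|},(1-m^2)^{-1/2}\},\tag{11}$$
$$0\le-\partial_t\ln P(t,0)=\tfrac12(\lambda\chi+u')(t,0)\le C\lambda/\sqrt s+1/D,\tag{12}$$
$$\sqrt s/C\le f(t)/P(t,0)\le C(\sqrt s+T).\tag{13}$$

To see (10), write $m(t,y)=\mathbb E[\tanh\beta Y_0\mid Y_t=y]$. The drift moves $Y$ by at most $2K\sqrt s$, which bounds $1-m^2$. Interior estimates for the linear equation satisfied by $1\mp m$ bound the derivatives. These bounds do not use the monotonicity of $\lambda$. Differentiating (8) gives $\mathcal Dk'\ge k'(k'-3\lambda\chi)$. Comparison with $3\sup\lambda\chi+1/(t_1-t)$ on $[2t_1,t_1)$ then bounds $k'$. Equations (11,12) follow from Lemma 1 and Eq. (2). Equation (13) follows from (10,11), because $|m|\le1/2$ for $|y|\le\sqrt s/C$.

Take a sequence of flows with a common $K$, with $D,\beta\to\infty$, and with $P(-1,0)$ bounded away from $0$ and $\infty$. Along a subsequence $\lambda$ converges in $L^1$ on bounded intervals. Hence $\Phi$ converges to the solution of (1) with terminal value $|y|$. By (10–12) and interior estimates, $m$ and $P$ converge along a further subsequence, locally uniformly on $t<0$ with all $y$-derivatives. The integrals in (7) converge by domination.

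We call the result a *limit flow with bound $K$*. It satisfies Lemma 1 and (7–13) with $D=\beta=\infty$. In particular
$$0\le u\le M\le k/2,\qquad 0\le v\le M\qquad(y\ge0).\tag{14}$$
By a diagonal argument, limit flows have the same compactness property. The Gaussian decay in (10) justifies the integrations by parts below.

***Fixed points.*** We first solve the equations with $\lambda$ prescribed.

**Lemma 2.** *For every $c>0$ there is exactly one limit flow with $\lambda=\sqrt{c/s}$, up to the normalization of $P$. It has the form (5), with $\theta\ge c$ and $\hat p(y)\sim\gamma|y|^\theta$ for some $\gamma>0$. Moreover $\theta\to0$ as $c\to0$.*

*Proof.* Existence follows from compactness, applied to $\lambda=\min(\sqrt{c/s},\beta)$. The function $m$ is determined by $\lambda$. The difference $d=u_1-u_2$ of two solutions obeys $\dot d=\frac12d''-u_1d'-u_2'd$ with $u_2'\ge0$. Thus $\sup|d|$ does not increase. As $|d|\le\lambda\to0$ for $t\to-\infty$, we get $d=0$. Now (12) determines $P$ up to a constant.

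Uniqueness forces $m$ and $v$ to be self-similar, and (12) gives (5) with $\theta=(\lambda\chi+u')(-1,0)$. At this point $0\le u'\le\lambda\chi$ by (14). Therefore $\theta\ge\lambda\chi\ge c$, and $\theta\le C\sqrt c$ for $c\le1$.

At $s=1$, Eq. (2) reads $(y+2M-v)v=\theta-\lambda\chi-u'$. Here $M$ and $v$ are bounded and $\lambda\chi+u'$ is integrable. So $v-\theta/y$ is integrable at infinity, which gives the asymptotics of $\hat p$. ∎

***Stability of the fixed points.*** We compare two flows at equal time and equal magnetization. As functions of $(t,m)$, with subscripts denoting derivatives in these coordinates, $k=-\chi_m$ and Eqs. (1,9) become
$$\chi_t+\tfrac12\chi^2(\chi_{mm}+2\lambda)=0,\qquad v_t=\tfrac12\chi^2v_{mm}+\chi(k-v)(\lambda-v_m).\tag{15}$$
The function $\chi$ extends continuously by zero to $m=\pm1$.

Stars will denote a fixed point. Let $w_*=k_*-v_*$, and define $U$ by $U(\hat m(y))=\hat m'(y)\hat p(y)$. Then
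$$\chi_*(\chi_{*mm}+2\lambda_*)=-\frac1s,\qquad \chi_*U_m=-w_*U,\qquad \chi_*^2U_{mm}=-\frac{2\nu_*}sU.\tag{16}$$
The first identity follows from $\chi_{*t}=\chi_*/2s$. The last is the forward equation $(P/\chi)_t=\frac12(P\chi)_{mm}$ for the law of $m$. On $[0,1)$ the functions $\chi_*$, $U$ and $\chi_*/U=1/(\sqrt s\,\hat p)$ are nonincreasing by (14). The last of them tends to zero at $m=1$ by Lemma 2.

**Lemma 3.** *Let a limit flow satisfy $\lambda_*\le\lambda\le B\lambda_*$ for all $t<0$, and put $R=\chi/\chi_*$. Then $1\le R\le B$, and*
$$\langle h\rangle\ge\frac{1-\nu_*}s-2(\lambda-\lambda_*)\langle\chi\rangle.\tag{17}$$

*Proof.* In the first two steps we replace $\lambda$ by $\lambda_*$ on $[-\epsilon,0)$, so that $\chi=\chi_*$ at $t=-\epsilon$. These steps do not need $\lambda$ to be monotone, and their conclusions pass to the limit $\epsilon\to0$.

*Step 1.* For a constant $b$, the function $d=\chi-b\chi_*$ vanishes at $m=\pm1$ and satisfies
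$$d_t+\tfrac12\chi^2d_{mm}+\tfrac12(\chi+b\chi_*)(b\chi_{*mm}+2\lambda)d=\frac{b(b^2-1)\chi_*}{2s}+b^2\chi_*^2(b\lambda_*-\lambda).$$
The coefficient of $d$ is bounded above on compact time intervals, since $\chi_{*mm}<0$. The right side is nonpositive for $b=1$ and nonnegative for $b=B$. The backward maximum principle gives $1\le R\le B$.

*Step 2.* We show that
$$k-v_*\ge Rw_*\qquad(m\ge0).\tag{18}$$
By (16), this says that $\Theta=(\chi-\chi_*)/U$ is nonincreasing on $[0,1]$. By Step 1, $\Theta$ is even, continuous and nonnegative, and vanishes at $m=1$. Equations (15,16) give
$$\Theta_t+\tfrac12\chi^2\Theta_{mm}+\chi^2\frac{U_m}U\Theta_m+\mathcal N(m,\Theta)=0,$$
$$\mathcal N=-\frac\Theta s\Big[\frac{1+R}2+\nu_*R^2\Big]+(\lambda-\lambda_*)\Big[\frac{\chi_*^2}U+2\Theta\chi_*+\Theta^2U\Big],\qquad R=1+\Theta\frac U{\chi_*}.$$
At fixed $\Theta\ge0$, both terms of $\mathcal N$ are nonincreasing in $m$. On a time interval $[t_0,-\epsilon]$ we also have $\partial_\Theta\mathcal N\le C$ over the range of $\Theta$.

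Fix $L>C$. Suppose that $e^{Lt}[\Theta(t,m_2)-\Theta(t,m_1)]$ has a positive maximum over this time interval and $0\le m_1\le m_2\le1$. At the maximum $t<-\epsilon$ and $m_1<m_2<1$. The point $m_2$ is a local maximum of $\Theta$, and $m_1$ is a local minimum, by evenness if $m_1=0$. Writing $\Theta_i=\Theta(t,m_i)$, the equation gives for the right time derivative
$$\partial_t(\Theta_2-\Theta_1)\ge\mathcal N(m_1,\Theta_1)-\mathcal N(m_2,\Theta_2)\ge-C(\Theta_2-\Theta_1).$$
Maximality requires the left side to be at most $-L(\Theta_2-\Theta_1)$. This contradiction proves (18).

*Step 3.* We show that $v\ge v_*$ for $m\ge0$. Note that $\lambda-v_{*m}\ge\lambda_*-v_{*m}=u_*'/\chi_*\ge0$ and $v_{*t}=v_*/2s\ge0$. By (18) and (15),
$$\tfrac12\chi^2v_{*mm}+\chi(k-v_*)(\lambda-v_{*m})\ge R^2v_{*t}\ge v_{*t}.$$
Subtract the equation for $v$ and return to the coordinate $y$. For $d=v_*-v$ this gives
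$$\dot d\le\tfrac12d''-ud'-\chi(\lambda-v_{*m})d,\qquad d(t,0)=0 .$$
So $\sup_{y\ge0}d_+$ does not increase. It is at most $\lambda_*$, which vanishes as $t\to-\infty$. Hence $d\le0$.

*Step 4.* Take the odd test function $g=k_*-w_*/2R$, which is nonnegative for $m\ge0$. From (16),
$$\chi_*k_{*m}=2\lambda_*\chi_*+1/s,\qquad (\chi_*w_*)_m=2\nu_*/s+w_*^2-2k_*w_* .$$
Using these, $\partial_y=\chi\partial_m$ and $(1/\chi)'=k/\chi$, we find the identity
$$h+g'-Wg=\frac{R-\nu_*}s-2(\lambda-\lambda_*)\chi+(k-k_*)^2+\frac{w_*}{2R}(k-v_*-Rw_*)+(v-v_*)g .$$
The last three terms are nonnegative, and $R\ge1$. Averaging with (6) proves (17). ∎

Under the hypothesis of Lemma 3, put $I(t)=s^{-\nu_*}\int PU(m)\,dy$. The integrand has Gaussian decay, since $\partial_y\hat m^{-1}(m)=R/\sqrt s$. As $m(t,Y_t)$ is a martingale, (16) gives
$$\dot I=-\nu_*s^{-\nu_*-1}\int PU(m)(R^2-1)\,dy\le0.\tag{19}$$
By (15), $R\equiv1$ only if $\lambda\equiv\lambda_*$.

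Apply (19) to a fixed point with $c>c_*$, for which $I\propto s^{\nu-\nu_*}$. It shows that $\nu/\nu_*$ is an average of $R^2$, so $1<\nu/\nu_*\le c/c_*$. Thus $\theta(c)$ is continuous and strictly increasing. By Lemma 2 it maps $(0,\infty)$ onto itself.

**Proposition 4.** *A limit flow with $f=s^\nu$ for all $s>0$, where $\nu\ge1$, is the fixed point with exponent $\nu$.*

*Proof.* Let $\mathcal X$ be the set of all such flows with a given bound $K$. By (13) it is compact. It is invariant under rescaling, with $P$ renormalized. By (7), its members satisfy
$$\langle h\rangle=\frac{1-\nu}s,\qquad\text{that is,}\qquad\lambda=\frac{\langle k^2\rangle+(\nu-1)/s}{2\langle\chi\rangle}.$$
Hence $\lambda(-1)$ is a positive continuous function on $\mathcal X$. Let $\sqrt{c_0}$ be its minimum. By rescaling, every member has $\lambda\ge\sqrt{c_0/s}$ at all times. Apply (17) at $t=-1$ to a minimizing flow, with $c_*=c_0$. We get $\nu(c_0)\ge\nu$. Therefore $\lambda\ge\lambda_*$ throughout $\mathcal X$, where stars now denote the fixed point with $\nu_*=\nu$.

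For any member of $\mathcal X$, the function $I$ is then monotone by (19). It is bounded, because $I(t)$ is the value of $I(-1)$ on a rescaled flow, and $I(-1)$ is continuous on $\mathcal X$. A subsequential limit of rescalings, with $\sigma\to0$ or with $\sigma\to\infty$, therefore has constant $I$. By (19) and Lemma 2, that limit is the fixed point. So $I$ has the same limit at both ends of the time axis and is constant. The flow itself is then the fixed point. ∎

***Absence of plateaus.*** Condition (4) gives $f=\varphi$ only on the support of $\mu$, so we must exclude intervals on which $\lambda$ is constant. Lopatto's argument for the SK model [8,9] shows that $\ddot Z>0$ at points where $\dot Z=0$. For $\nu>1$ the relevant values of $\dot Z$ are negative, and we need an inequality valid for all of them.

**Lemma 5.** *In a limit flow, on any open interval where $\lambda$ is constant,*
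$$\frac{d^2}{dt^2}\ln Z\ge\frac3{16}\langle\kappa^2\rangle>0 .$$

*Proof.* Put $H=\langle h\rangle=\dot Z/Z$. All averaged functions are even, so we work on $y\ge0$. Define
$$G=\omega^{-1}\int_y^\infty\omega\,(h-H).$$
The covariance of $h$ with an even function $\Lambda$ is then $\langle G\Lambda'\rangle$.

We first show that $M\le G\le k$. For odd $g$, the function $\omega(G-g)$ vanishes at $0$ and $\infty$, and its derivative is $-\omega(h+g'-Wg-H)$. Thus $G\ge g$ if $h+g'-Wg$ is nondecreasing, and $G\le g$ if it is nonincreasing. For $g=M+v/2\ge M$ this expression is
$$j(j+M+u)+\tfrac12(u^2-u')-\tfrac12(M^2+\lambda\chi),$$
and each of the three terms is nondecreasing by Lemma 1. For $g=k$ it is $\kappa-k(k-v)$. This is nonincreasing, because $\kappa'\le k\kappa/2\le k'(k-v)$ and $(k-v)'=\kappa+\lambda\chi+u'\ge0$.

The time derivative at fixed $m$ is $\mathcal T=\partial_t-\frac12j\partial_y$. Equations (1,2) give
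$$\mathcal T\ln\chi=\tfrac12\kappa,\qquad \mathcal Th=k^2\kappa-k\kappa'-\lambda\chi\kappa,\qquad \mathcal T\ln P=\tfrac12(v'+v^2-kv)-\lambda\chi .$$
Since $\omega\,dy=P\chi\,dm$, the derivative $\dot H$ is $\langle\mathcal Th\rangle$ plus the covariance of $h$ with $\mathcal T\ln(P\chi)$. That is,
$$\dot H=\big\langle k^2\kappa-k\kappa'-\lambda\chi\kappa+\tfrac12G(\kappa'-v\kappa+ju'+2uu'-u'')\big\rangle .$$

Add $\langle(\kappa g)'-W\kappa g\rangle=0$ with $g=M+j/4\le k/2$. The coefficient of $\kappa'$ becomes $g+G/2-k\le0$. Replacing $\kappa'$ by its upper bound $k\kappa/2$ therefore yields
$$\dot H\ge\Big\langle\kappa\Big[\frac\kappa4+\frac{j^2}8-Mu-\frac{ju}4\Big]+\frac G2\Big[\kappa\Big(\frac j2+u\Big)+ju'+2uu'-u''\Big]\Big\rangle .$$
The second bracket is nonnegative, so we may replace $G$ by $M$. We then drop the nonnegative terms $\kappa j^2/8$, $\kappa j(M-u)/4$ and $Mju'/2$:
$$\dot H\ge\big\langle\tfrac14\kappa^2-\tfrac12\kappa Mu+Muu'-\tfrac12Mu''\big\rangle.\tag{20}$$

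Let $e=M'u-Mu'$. Then $e(0)=0$ and $e'\le-Mu''$. By (14), $W\ge3M\ge3u$. Two uses of (6) give
$$3\langle ue\rangle\le\langle We_+\rangle=\langle(e_+)'\rangle\le\langle-Mu''\rangle,$$
$$3\langle M^2u^2\rangle\le\langle WMu^2\rangle=3\langle Muu'\rangle+\langle ue\rangle .$$
So the last two terms of (20) contribute at least $\langle M^2u^2\rangle$, and
$$\dot H\ge\big\langle\tfrac3{16}\kappa^2+(\tfrac14\kappa-Mu)^2\big\rangle .$$
Finally, $\kappa\equiv0$ would give $m=\tanh\lambda y$, contradicting the Gaussian decay in (10). ∎

***Solution of the RSB equations.*** We return to the minimizer at small $T$. Constants may now depend on $\xi$. Since $\dot\Psi(0)=f(0)>0$, the point $0$ is not in the support. At support points in $(-D,0)$, condition (4) gives
$$f=\varphi,\qquad \ddot\Psi=\varphi'-Z\ge0.\tag{21}$$

By Karamata's Tauberian theorem [14], $(A_\alpha)$ is equivalent to regular variation of $\xi''(1-\epsilon)$ with index $\alpha-2$ as $\epsilon\to0$. By the monotone density theorem, this is equivalent to regular variation of $\xi'(1)-\xi'(1-\epsilon)$ with index $\alpha-1$. Inverting, $(A_\alpha)$ is equivalent to
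$$\varphi(\sigma s)/\varphi(\sigma)\to s^\nu\quad(\sigma\to0),\qquad \nu=1/(\alpha-1).\tag{22}$$
Every derivative of $\xi'(1-\epsilon)$ is convex or concave in $\epsilon$. The convergence therefore holds with all derivatives, locally in $s>0$.

**Lemma 6.** *Under $(A_\alpha)$ there are $K$ and $C$, independent of small $T$, such that $\lambda\le K/\sqrt s$. In particular $|t_{EA}|\le K^2T^2$. Moreover, the support meets $[-s,-s/C]$ whenever $CT^2\le s\le D/2$.*

*Proof.* Comparison with the solution $y+\frac12\int_t^0\lambda$ of (1) gives $\frac12\int\lambda\varphi\le\mathcal P_T(\lambda)\le\mathcal P_T(0)\le C$. Hence $\lambda(-D/2)\le C$.

For later times we adapt the endpoint estimate of Ref. [10]. The function $\chi$ is log-concave, hence so are $1\pm m$ and $g=\sqrt{1-m^2}$. Thus $g(y)^3\ge g(3y)$. By Lemma 1, $Pg$ is nonincreasing on $y\ge0$. Chebyshev's inequality for monotone functions gives
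$$\frac Zf\ge\lambda^2\frac{\int Pg^4}{\int Pg^2}\ge\lambda^2\frac{\int g^3}{\int g}\ge\frac{\lambda^2}3 .$$
At a support point with $s\le D/2$, Eq. (21) now gives
$$\lambda^2s\le3s\varphi'(s)/\varphi(s)\le3\varphi(2s)/\varphi(s)\le C .$$
Since $\lambda$ is constant between support points, the first claim follows.

Suppose that $-s$ is not in the support. Let $t_2=-s_2$ be the next support point. Let $t_1=-s_1$ be the preceding support point or $-D/2$, whichever is later. Then
$$P(t_1,0)\ge\varphi(s_1)/(C\sqrt{s_1}).$$
For a support point this follows from (13,21). For $t_1=-D/2$ it follows from (11), since $P(t_1,\cdot)$ is a probability density with bounded variance.

On $(t_1,t_2)$ we have $\lambda\le K/\sqrt{s_1}$, so (12) gives $P(t_2,0)\ge P(t_1,0)/C$. Convexity of $\varphi$ and (13,21) then yield
$$\frac{s_2}{s_1}\ge\frac{\varphi(s_2)}{\varphi(s_1)}\ge\frac1C\sqrt{\frac{s_2}{s_1}} .$$
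Hence $s_2\ge s/C^2$. ∎

*Proof of (a) and (b).* Assume $(A_\alpha)$ and take $\sigma\to0$ with $\sigma/T^2\to\infty$. Rescale time by $\sigma$, and divide both $\varphi$ and the measure $P\,dy$ by $\varphi(\sigma)$. By Lemma 6 and (12,13,21), $P(-1,0)$ stays away from $0$ and $\infty$. So a subsequence converges to a limit flow.

We have $\Psi(t)-\min\Psi=\int_t^{t_{EA}}(\varphi-f)$, and $t_{EA}\to0$ in the new units. Since $f$ and $\varphi$ are monotone, bounded convergence shows that this tends to
$$\Psi_\infty(t)=\int_t^0(s^\nu-f)\ge0 .$$
By Lemma 6 the zeros of $\Psi_\infty$ accumulate at $0$ and at $-\infty$.

Consider a component $(t_1,t_2)$ of $\{\Psi_\infty>0\}$. By (4), $\lambda$ is constant there. By Lemma 5 and $\nu\ge1$, the function $\ln(Z/\nu s^{\nu-1})$ is strictly convex there. It is nonpositive at both ends, since $\ddot\Psi_\infty\ge0$ at a minimum. Hence $\ddot\Psi_\infty>0$ inside, which contradicts $\dot\Psi_\infty(t_1)=\dot\Psi_\infty(t_2)=0$.

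Thus $\Psi_\infty\equiv0$ and $f=s^\nu$. By Proposition 4 every subsequential limit is the fixed point with $\theta=2\nu-1=(3-\alpha)/(\alpha-1)$. The monotone functions $\lambda$ converge locally uniformly, since their limit is continuous. This proves scaling and the limits of $m$ and $P$.

At the fixed point, (7) gives $J-\varphi'''=2\dot\lambda\int P\chi^3>0$. So $J>\varphi'''$ on $[-2,-1/2]$ far enough along the sequence. On a complementary interval of the support lying in this window, $\ddot\Psi$ would be strictly concave and nonnegative at the ends. This is impossible, as before. Support points become dense in the window because the limiting $\lambda$ is strictly increasing. Hence a fixed neighborhood of $-1$ lies in the support.

On that neighborhood $Z=\varphi'$. The second identity in (7) makes $\lambda$ Lipschitz, and the third gives
$$\dot\lambda=\frac{J-\varphi'''}{2\int P\chi^3}.$$
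This is continuous and positive, and converges to its value at the fixed point. Part (b) follows.

Conversely, suppose that the model scales with constant $c$. Then $\lambda^2s\le2c$ for $LT^2\le s\le\delta$, for some $L$ and $\delta$. Monotonicity and $\lambda\le\beta$ extend this to $\lambda\le K/\sqrt s$ for all $s$. Given any sequence $\sigma\to0$, take $T=\sigma$, rescale by $\sigma$, and normalize $P(-1,0)=1$. By Lemma 2 the flows converge to a multiple of the fixed point, so $f$ converges to a multiple of $s^{\nu(c)}$.

The support again becomes dense, and $f=\varphi$ on it when both are normalized alike. As both functions are monotone, $\varphi(\sigma s)/\varphi(\sigma)\to s^{\nu(c)}$. Convexity of $\varphi$ forces $\nu(c)\ge1$. By (22), condition $(A_\alpha)$ holds with $\alpha=1+1/\nu(c)$. Every $\alpha\in(1,2]$ is realized by $a_p=p^{-1-\alpha}$, which completes (a). ∎

***Pseudogap and entropy.*** It remains to carry the solution from the scaling regime to the end of the flow.

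*Proof of (c).* Rescale as above, choosing $\sigma$ so that the field under consideration becomes $1$. The observation time $t$ then tends to $0$. Fix $a,\eta>0$ and a small $\delta>0$. Between the times $-\delta$ and $t$, the field moves by a Gaussian increment of variance at most $\delta$, plus a drift of size at most $2K\sqrt\delta$.

By (11,12), $P(-\delta,y)\le Ce^{K|y|/\sqrt\delta}$. The mass that enters $[-a,a]$ from $|y|>a+\eta$ therefore tends to zero with $\delta$, uniformly along the sequence. So does the probability of leaving $[-a,a]$ from $|y|<a-\eta$.

Along the sequence $P(-\delta,y)\to\delta^{\theta/2}\hat p(y/\sqrt\delta)$. This in turn tends locally uniformly to $\gamma|y|^\theta$ as $\delta\to0$. Letting $\delta\to0$ and then $\eta\to0$, we obtain
$$\int_{-a}^aP(t,y)\,dy\to\gamma\int_{-a}^a|y|^\theta dy\qquad\text{for all }a>0.$$
By Lemma 1, $P(t,y)e^{y^2/D}$ is nondecreasing on $y\ge0$, and the rescaled $D$ tends to infinity. Convergence of the integrals thus implies $P(t,1)\to\gamma$, which is (c). The time $t_{EA}$ is covered by Lemma 6. ∎

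*Proof of (d).* We use the original units and write $\asymp$ for equality up to constant factors. By Lemma 6 there is a support point $t_1$ with $4K^2T^2\le|t_1|\le CT^2$. Equations (13,21) give $P(t_1,0)\asymp\varphi(T^2)/T$. By (12) and $\lambda\le\beta$, the same holds for $P(0,0)$. Then (11) gives
$$f(0)=\int P(0,y)\operatorname{sech}^2\beta y\,dy\asymp\varphi(T^2).$$
Since $f$ is monotone, $f\asymp\varphi(T^2)$ on $[t_1,0]$. This covers $1-q_{EA}=f(t_{EA})$.

For the upper bound on $S$, use $\min(\lambda,1/T_1)$ as a trial function at a temperature $T_1\in(T,2T)$. It differs from $\lambda$ only on $[t_1,0]$, and by at most $1/T-1/T_1$. Letting $T_1\downarrow T$ in (3) gives
$$S\le\int P(0,y)\,[\ln2\cosh\beta y-\beta y\tanh\beta y]\,dy+\frac{\beta^2}2\int_{t_1}^0f\,dt\le C\varphi(T^2),$$
where the last step uses (11).

For the lower bound, let $\Phi_0$ solve (1) with the same $\lambda$ and terminal value $|y|$. Put $d=\Phi_0-\Phi$. Since $\lambda$ is admissible at all lower temperatures, $F(0)\le F(T)+d(-D,0)$. The difference obeys
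$$\dot d+\tfrac12d''+\lambda md'+\tfrac12\lambda d'^2=0 .$$
As $\lambda\le\beta$, the process $e^{\beta d(t,Y_t)}$ is a submartingale. Hence
$$e^{\beta d(-D,0)}\le\mathbb E\,\frac{1+|\tanh\beta Y_0|}2\le1-\frac{f(0)}4 .$$
By convexity of $F$, we conclude that $S\ge[F(T)-F(0)]/T\ge f(0)/4$. ∎

***Conclusion.*** Among zero field Ising mixtures with $\xi'(1)<\infty$, the tail of the degree distribution alone decides whether the Parisi solution scales and which fixed point it reaches. Pankov's solution holds throughout the Gaussian domain, which contains the SK model and all pure $p$-spin models. It holds for no other mixture in this class. His constant and his linear exponent are sharp lower bounds among the models that scale, and every larger value is attained. We have not determined the rate of convergence or the amplitude of the entropy, and we have not treated external fields or $\xi'(1)=\infty$.

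---

[1] G. Parisi and G. Toulouse, J. Physique Lett. **41**, L361 (1980).

[2] S. Pankov, Phys. Rev. Lett. **96**, 197204 (2006); arXiv:cond-mat/0512253.

[3] A. Crisanti and C. De Dominicis, arXiv:1101.5233.

[4] T. de Chirico and L. Leuzzi, arXiv:2612.23434.

[5] M. Müller and S. Pankov, Phys. Rev. B **75**, 144201 (2007); arXiv:cond-mat/0611021.

[6] I. Poboiko and M. Feigel'man, arXiv:2405.08571, Appendix D.

[7] A. Auffinger, W.-K. Chen and Q. Zeng, Commun. Pure Appl. Math. **73**, 921 (2020).

[8] P. Lopatto, arXiv:2607.11756.

[9] P. Lopatto, arXiv:2610.00127.

[10] H.-B. Chen, arXiv:2607.18032. See also OpenAI, *Full support of the zero-temperature Sherrington-Kirkpatrick order parameter*, preprint (2026).

[11] Y. Zhou, arXiv:2608.06523.

[12] M. Talagrand, Ann. Math. **163**, 221 (2006); D. Panchenko, Ann. Probab. **42**, 946 (2014).

[13] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017); arXiv:1504.02731.

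[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Secs. XIII.5 and XVII.5.
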